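# The price of convexity in mode regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel mode regression maximizes an objective function that is not concave. We ask whether a convex loss can be used instead, allowing for auxiliary parameters and for an arbitrary map from the minimizer to the regression coefficients. For a fixed number of bounded regressors and a uniformly non-degenerate mode, we find the order of the number of parameters needed to bring the worst-case population bias below $\eta$. It is $\log\log(1/\eta)$ if the error density has a fixed number $s\ge3$ of bounded derivatives, and the iterated logarithm $\log^*(1/\eta)$ if the density is uniformly analytic. With one coefficient and three derivatives, the number is asymptotic to $\log\log(1/\eta)/\log\varphi$, where $\varphi$ is the golden ratio. The lower bounds hold even for log-concave, nearly normal errors. In the analytic case, a convex loss needs far fewer parameters than any sequence of adaptively chosen moments.

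*JEL classification code:* C13, C14.

*Key words:* Convex loss, Elicitation complexity, Iterated logarithm, Secant method.

## 1. INTRODUCTION

Mean and quantile regressions are computed by minimizing convex functions. The mode regression estimators of Lee (1989, 1993), Kemp and Santos Silva (2010), and Yao and Li (2014) are not. Kemp and Santos Silva, henceforth KSS, single out multiple maxima as one of the two main difficulties in using their estimator. They suggest starting from least squares and gradually reducing the bandwidth, while warning that this need not find the global maximum. Ota, Kato and Hara (2019) avoid the difficulty by estimating a whole family of linear quantile regressions. This raises the question of how large a convex problem must be to deliver the conditional mode.

Known impossibility results concern exact recovery. No loss function has the mode as its minimizer for all densities (Heinrich, 2014), or even for all unimodal densities (Heinrich-Mertsching and Fissler, 2021). Dearborn and Frongillo (2020) show that finitely many identifiable auxiliary parameters do not help when densities may have several local maxima. These results do not preclude approximation: a kernel loss gets arbitrarily close to the mode with no auxiliary parameters (see also Dimitriadis, Patton and Schmidt, 2019). For convex losses, the closest work is that of Ramaswamy and Agarwal (2016) and Finocchiaro, Frongillo and Waggoner (2021), who give general lower bounds on the dimension needed for exact recovery. Nueve, Waggoner, Kimpara and Finocchiaro (2024) trade dimension against consistency for the mode of a categorical variate.

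In this paper we consider the KSS model with a fixed number of bounded regressors, and with its smoothness and identification conditions made uniform. We show that no family of convex losses of bounded dimension has arbitrarily small worst-case population bias. However, the dimension required for bias $\eta$ grows very slowly. It is of order $\log\log(1/\eta)$ under the three derivatives assumed by KSS, and for a single coefficient we obtain the exact constant. For analytic densities it is of order $\log^*(1/\eta)$, the number of times the logarithm must be applied to $1/\eta$ to reach a value of at most one. We also show that this last rate cannot be attained by computing moments one after another.

Section 2 reviews the kernel estimator and defines its convex competitors. Section 3 presents the results and Section 4 concludes. All proofs are in the appendix.

## 2. KERNEL AND CONVEX LOSS FUNCTIONS

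Let $z_i=(y_i,x_i)$ be iid, with $x_i\in R^p$ and
$$y_i=x_i'\beta_0+\varepsilon_i\quad(i=1,\dots,n),$$
where the conditional density $f(\cdot|x)$ of $\varepsilon_i$ has a strict global maximum at zero. Writing $g$ for the standard normal density, the KSS estimator $\hat\beta_n$ maximizes
$$Q_n(\beta)=n^{-1}\sum_{i=1}^n\delta_n^{-1}g\left(\frac{y_i-x_i'\beta}{\delta_n}\right)$$
over a compact set with $\beta_0$ in its interior. Suppose that
$$n\delta_n^7\to0,\qquad n\delta_n^{5+\sigma}\to\infty\quad\text{for some }0<\sigma<2.\tag{1}$$
Under conditions implied by C1–C3 below, Theorems 1 and 2 of KSS show that $\hat\beta_n$ is consistent and that $(n\delta_n^3)^{1/2}(\hat\beta_n-\beta_0)$ has a centred normal limit.

A *convex M-estimator of dimension $d$* consists of a convex set $U\subset R^d$, a loss $L(u;z)\ge0$, and a map $\psi:U\to R^p$. The estimate is $\psi(\hat u)$, where $\hat u$ minimizes $\sum_iL(u;z_i)$ over $U$. We require $L$ to be convex in $u$, with finite expectation, on an open convex set containing $U$. We also require the expected loss to attain its minimum over $U$ for each distribution considered. No smoothness is imposed on $L$ or $\psi$.

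The *bias* of the estimator on a class $\mathcal P$ is
$$\sup_{P\in\mathcal P}\ \sup\left\{|\psi(u)-\beta_0(P)|:\ u\in\arg\min_{v\in U}\mathrm E_PL(v;z)\right\}.\tag{2}$$
This measures the departure from Fisher consistency, and is the analogue of the distance between the mode and the fixed-bandwidth mode. We use a population criterion because, with $\psi$ unrestricted, the digits of one sample mean can encode an entire histogram.

## 3. CONVEX MODE REGRESSION

### 3.1. Motivation

The standard lower bounds for convex losses rest on one fact: a minimizer remains optimal under all changes of the distribution that respect $d$ linear restrictions (Finocchiaro et al., 2021). Applied at a single distribution, this does not exclude even $d=1$ in a smooth unimodal location model, because one linear restriction, the kernel first-order condition, locates the mode as accurately as desired. Our lower bound applies the fact along a sequence of distributions that differ on ever finer scales, and shows that each scale uses up one dimension.

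The upper bound starts from the observation that the kernel objective is locally concave on average, although not observation by observation. If the average Hessian is carried as an auxiliary parameter, it can replace the Hessian of each observation. Every term then becomes locally concave, while the average is unchanged.

### 3.2. Model framework

Fix $p\ge1$, $M\ge1$, and $s\in\{3,4,\dots,\infty\}$. Let $Q_0(\beta)=\mathrm E[f(x'(\beta-\beta_0)|x)]$, and let $\mathcal P_s$ be the class of distributions in the model of Section 2 that satisfy the following assumptions.

**C1** *Regressors and Parameter Value*

$|x|\le M$ almost surely, and $|\beta_0|\le M$.

**C2** *Conditional Density*

For every integer $0\le j\le s$, the derivative $f^{(j)}(\cdot|x)$ exists and is bounded in absolute value by $M^{j+1}j!$.

**C3** *Identification*

$Q_0(\beta_0)-Q_0(\beta)\ge M^{-1}\min\{|\beta-\beta_0|^2,1\}$ for all $\beta$.

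For $s=3$, these are uniform versions of the distributional assumptions of KSS, with bounded regressors. For $s=\infty$, C2 says that the density is uniformly analytic. We write $d_s(\eta)$ for the smallest dimension of a convex M-estimator whose bias on $\mathcal P_s$ is at most $\eta$.

The lower bounds use a small submodel. Fix any bounded distribution of $x$ with $\mathrm E[xx']$ non-singular and with $x'\gamma\ge1$ almost surely for some $\gamma$. Define
$$\|h\|=\sup_{0\le j\le s}\ \sup_w\frac{|h^{(j)}(w)|}{j!},\qquad \mathcal H=\{h:\|h\|\le1/20\}.$$
For $h\in\mathcal H$, let
$$y=(x'\gamma)w,\qquad w\text{ independent of }x,\text{ with density proportional to }g(1+h).\tag{3}$$
This has the linear heteroskedastic form used in the KSS simulations. The density of $w$ is strictly log-concave, and $\beta_0=m(h)\gamma$, where $m(h)$ is its mode.

### 3.3. Main results

#### 3.3.1. Lower bound

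Let $\varphi=(1+\sqrt5)/2$, let $\exp_k$ be the $k$-fold iterate of the exponential, and put
$$b_3(d)=\exp(-245d\varphi^d),\qquad b_s(d)=\exp(-35ds^{d+1})\quad(3<s<\infty),\qquad b_\infty(d)=\frac1{\exp_{d+2}(35d)}.$$

**Theorem 1** *The family (3) is contained in $\mathcal P_s$ when $M$ exceeds a constant depending only on $\gamma$ and the distribution of $x$. For every convex M-estimator of dimension $d\ge1$, two members of the family share a population minimizer although their values of $m(h)$ differ by at least $b_s(d)$. Hence the bias in the $j$th coefficient is at least $|\gamma_j|b_s(d)/2$.*

Convexity is used at only one point of the proof. The theorem also holds for a non-convex loss $L\ge0$ on an open set $U$, provided that, whenever the density of $w$ is bounded by a multiple of $g$, the expected loss is differentiable and all its stationary points are global minimizers. Thus, in a fixed dimension, spurious stationary points under some distributions are a necessary cost of small bias.

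#### 3.3.2. Attainability

**Theorem 2** *For fixed $p$, $M$ and $s$, as $\eta\to0$:*

(i) *if $s<\infty$, then $d_s(\eta)\le p(p+3)\log\log(1/\eta)/\log s+O(1)$;*

(ii) *$d_\infty(\eta)\le\frac12p(p+3)\log^*(1/\eta)+O(1)$;*

(iii) *if $p=1$, then $d_3(\eta)\le\log\log(1/\eta)/\log\varphi+O(1)$.*

*These bounds are attained by smooth, strictly convex losses.*

Inverting the bounds in Theorem 1 gives the following conclusion.

**Corollary 1** *Fix $p$, and fix $M$ above a constant depending only on $p$. As $\eta\to0$,*
$$1-o(1)\le\frac{d_s(\eta)\log s}{\log\log(1/\eta)}\le p(p+3)+o(1)\qquad(3\le s<\infty),$$
$$1-o(1)\le\frac{d_\infty(\eta)}{\log^*(1/\eta)}\le\frac{p(p+3)}2+o(1).$$
*If $p=1$, then $d_3(\eta)/\log\log(1/\eta)\to1/\log\varphi$.*

The golden ratio is the classical order of the secant method (Traub, 1964), and doubly logarithmic bounds are familiar from the complexity of zero finding (see Novak and Ritter, 1993). Those bounds count evaluations made one at a time. They do not apply to a convex loss, whose $d$ first-order conditions are solved simultaneously.

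The distinction matters. Define a *$d$-step moment method* by $u_j=\mathrm E_P[\mu_j(u_1,\dots,u_{j-1};z)]$ for $j=1,\dots,d$, where the $\mu_j$ are arbitrary integrable real functions, followed by an arbitrary map $\psi(u)$. Its bias is the supremum of $|\psi(u)-\beta_0(P)|$.

**Theorem 3** *On the family (3) with $s=\infty$, every $d$-step moment method has bias at least $|\gamma|\exp\{-C(d+2)^{d+1}\}$, where $C$ is an absolute constant.*

Moment methods therefore need at least $(1-o(1))\log\log(1/\eta)/\log\log\log(1/\eta)$ steps on a class where a convex loss needs only $O(\log^*(1/\eta))$ parameters.

#### 3.3.3. Asymptotic distribution

**Theorem 4** *Fix $p$, $M$, $s$, and a bandwidth sequence satisfying (1). There are strictly convex M-estimators $\tilde\beta_n$, whose dimensions obey the bounds of Theorem 2 with $\eta=1/n$, such that $\tilde\beta_n-\hat\beta_n=O_p(1/n)$ under every $P\in\mathcal P_s$.*

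In particular, $\tilde\beta_n$ has the same limiting distribution as the KSS estimator. It uses $O(\log\log n)$ parameters when $s=3$, and $O(\log^*n)$ when $s=\infty$.

### 3.4. Implementation issues

The losses we construct establish the sharpness of Theorem 1 and are not proposed for applied work. They depend on $M$, they combine terms with very unequal weights, and they include a grid whose size, although independent of $\eta$, is exponential in $p$. The results concern dimension and say nothing about running time.

## 4. CONCLUDING REMARKS

Under C1–C3, mode regression with vanishing population bias can be formulated as a convex problem, but only if the number of parameters diverges. Smoothness determines how slowly it may do so. We have found the exact constant only for $p=1$ and $s=3$. The constants for smoother densities, and the dependence on the number of regressors, remain open.

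## APPENDIX

We write $|\cdot|$ for the Euclidean norm of a vector or matrix and $|e|_\infty=\sup_w|e(w)|$. The positive constants $c$ and $C$ may change from line to line.

### A.1 Proof of Theorem 1

We first record some properties of (3) and choose a sequence of scales. Lemma 1 then measures how strongly the loss responds to a perturbation of the density, and Lemma 2 supplies perturbations to which it responds weakly. An induction over the scales completes the proof.

**The submodel.** Let $f_h$ be the density of $w$. For $h\in\mathcal H$ we have $(\log f_h)''\le-1/2$ and $\max f_h\ge1/3$. Cauchy's estimate gives $|g^{(j)}|\le j!$, so Leibniz's rule gives $|f_h^{(j)}|\le2^{j+1}j!$ for $j\le s$. Since $x'\gamma\ge1$, C2 follows. Moreover, $f_h(m(h)+t)\le f_h(m(h))e^{-t^2/4}$, so
$$Q_0(\beta_0)-Q_0(\beta)\ge c\,\mathrm E\left[1-e^{-c(x'(\beta-\beta_0))^2}\right].$$
This implies C3, because $x$ is bounded and $\mathrm E[xx']$ is non-singular.

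Call $e$ a *test function* if $\|e\|<\infty$, and put $De(w)=e'(w)-we(w)$, so that $(ge)'=gDe$. The mode $m(h)$ is the unique zero of $D(1+h)$. Hence $|m(h)|\le1/19$, which gives C1. On $[-1,1]$,
$$|(De)'|\le4\|e\|,\qquad |(D(1+h))'|\le6/5.\tag{4}$$

**Scales.** Set
$$q=10^{-5(d+2)},\qquad\omega_k=4q\cdot100^k,\qquad\theta_k=1000^{-(k+1)}.$$
Then $\omega_{d+1}\le\theta_{d+1}$ and $\log(1/q)\le35d$. Let $W(t)=t^s$ if $s<\infty$, and $W(t)=e^t$ if $s=\infty$. Put $r_{-1}=q$ and $r_0=1/W(1/q)$. For $k\ge0$, define
$$r_{k+1}=q^3r_kr_{k-1},\quad\rho_k=qr_{k-1}\qquad(s=3),$$
$$r_{k+1}=1/W(1/r_k),\quad\rho_k=(qr_k)^{1/2}\qquad(s>3).$$
In both cases, for $k\ge0$,
$$\rho_k\le qr_{k-1},\qquad r_k\le q\rho_k,\qquad\rho_k^2\le qr_k,\qquad r_{k+1}\rho_k^2W(4\pi/\rho_k)\le qr_k.\tag{5}$$
For $s=3$, this follows from $r_k\le q^2r_{k-1}$ and $(4\pi)^3q\le1$. For $s>3$, it follows from $r_k\le r_{k-1}^3\le q^3$ and $4\pi/\rho_k\le1/r_k$.

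We also have $r_d\ge b_s(d)$. This is immediate for $s>3$. For $s=3$, write $q^3r_k=q^{c_k}$. Then $c_{-1}=4$, $c_0=6$ and $c_{k+1}=c_k+c_{k-1}$, so $c_k\le7\varphi^k$.

**The response of the loss.** With $w$ standard normal and independent of $x$, let
$$R_e(u)=\mathrm E\left[L(u;((x'\gamma)w,x))\,e(w)\right].$$
The expected loss under (3) is a positive multiple of $R_{1+h}$. Put $\Delta_h=R_{1+h}-\min_UR_{1+h}$ and, for $\lambda>0$,
$$N_{h,\lambda}(e)=\sup_{v,\tilde v\in U}\frac{|R_e(v)-R_e(\tilde v)|}{\lambda+\Delta_h(v)+\Delta_h(\tilde v)}.$$

**Lemma 1** *Let $h\in\mathcal H$.*

(i) *$N_{h,\lambda}$ is a finite seminorm, and $N_{h,\lambda}\le N_{h,\tilde\lambda}\le(\lambda/\tilde\lambda)N_{h,\lambda}$ for $\tilde\lambda\le\lambda$. For large $\lambda$, $N_{h,\lambda}(e)\le2|e|_\infty$ for all $e$.*

(ii) *If $h+e\in\mathcal H$ and $N_{h,\lambda}(e)\le1/16$, then $\frac45N_{h,\lambda}\le N_{h+e,\lambda}\le\frac43N_{h,\lambda}$.*

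(iii) *Every $(d+1)$-dimensional space of test functions contains some $e\ne0$ with $N_{h,\lambda}(e)\le2|e|_\infty$ for all $\lambda>0$.*

**Proof.** Let $u$ minimize $R_{1+h}$ over $U$.

(i) The comparison between $\lambda$ and $\tilde\lambda$ follows from the definition. Since $L\ge0$, we have $|R_e(v)|\le2|e|_\infty\{\Delta_h(v)+R_{1+h}(u)\}$. This proves the last claim for $\lambda>2R_{1+h}(u)$, and hence finiteness for all $\lambda$.

(ii) The function $R_{1+h+e}(v)-R_{1+h+e}(u)$ differs from $\Delta_h(v)$ by at most $(\lambda+\Delta_h(v))/16$. Its infimum therefore lies in $[-\lambda/16,0]$, and $|\Delta_{h+e}-\Delta_h|\le(2\lambda+\Delta_h)/16$. The denominator defining $N$ thus changes by a factor between $3/4$ and $5/4$.

(iii) This is a version of the fact cited in Section 3.1, and we include a proof. There is a subgradient $\zeta$ of $R_{1+h}$ at $u$ such that $\zeta'(v-u)\ge0$ for all $v\in U$ (Rockafellar, 1970, Theorem 27.4).

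For bounded measurable $a:R\to R^d$, let $\Gamma(a)$ be the expectation of the directional derivative of $L$ at $u$ in the direction $a(w)$. This functional is sublinear, and it is finite because the expected loss is finite near $u$. On the space $\{(1+h)a:a\in R^d\}$, it dominates the linear functional $(1+h)a\mapsto\zeta'a$. By the Hahn–Banach theorem, the latter has a linear extension $\Xi\le\Gamma$.

The requirement that $\Xi(ea)=0$ for all $a\in R^d$ imposes $d$ linear restrictions on $e$, so some $e\ne0$ in the given space satisfies it. Let $F=1+h\pm e/(2|e|_\infty)$, which is non-negative. By convexity, for $v\in U$,
$$R_F(v)-R_F(u)\ge\Gamma(F\cdot(v-u))\ge\Xi(F\cdot(v-u))=\zeta'(v-u)\ge0.$$
Using both signs gives $|R_e(v)-R_e(u)|\le2|e|_\infty\Delta_h(v)$, which proves the claim. ■

For the non-convex losses mentioned after Theorem 1, choose $e$ in (iii) with $\nabla R_e(u)=0$. Then $u$ is stationary for $R_F$, and so minimizes it.

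From now on, write $S_k(e)=|e|_\infty+r_k\|e\|$.

**Lemma 2** *Let $k\ge0$, $h\in\mathcal H$ and $\lambda>0$, and let $J\subset[-1,1]$ be an interval of length $r_{k-1}/2$. There are an interval $I=[m-r_k,m+r_k]\subset J$ and a test function $B$ such that $N_{h,\lambda}(B)\le2q$ and*
$$\sup_{w\in I}\left|DB(w)-\frac{3(w-m)}{r_k}\right|\le\frac12,\qquad |B|_\infty\le q,\qquad S_{k+1}(B)\le2q.\tag{6}$$
*There is also a test function satisfying (6) with $m=0$.*

**Proof.** Write $r=r_k$ and $\rho=\rho_k$, and let $\chi(w)=\{\sin(\pi w)/(\pi w)\}^4$. The functions $\chi$, $\chi'$ and $\chi''$ vanish at the non-zero integers. Also $\chi'(0)=0$, $\chi''(0)=-4\pi^2/3$, and $\sum_{j\in\mathbb Z}\chi(w-j)\le1$.

By (5), we can place points $w_1,\dots,w_{d+1}$ in $J$ with spacing $\rho$, each at distance at least $\rho$ from its ends. Consider
$$B(w)=\frac{3\rho^2}{r\chi''(0)}\sum_{j=1}^{d+1}\alpha_j\chi\left(\frac{w-w_j}\rho\right).$$
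By Lemma 1(iii), the coefficients can be chosen so that $N_{h,\lambda}(B)\le2|B|_\infty$ and $\alpha_i=1=\max_j|\alpha_j|$ for some $i$. Put $m=w_i$. Then $B'(m)=0$, $B''(m)=3/r$, and $|B|_\infty\le\rho^2/r\le q$.

Since $B$ is entire of exponential type $4\pi/\rho$, Bernstein's derivative inequality (Boas, 1954, Ch. 11) gives $|B^{(j)}|_\infty\le(4\pi/\rho)^j\rho^2/r$. Thus $r_{k+1}\|B\|\le q$ by (5). By Taylor's theorem, the supremum in (6) is at most $(4\pi)^3r/(2\rho)+q\le1/2$.

For the last claim, use a single term centred at zero. ■

**The induction.** A *configuration of order $k$* consists of $h_k\in\mathcal H$, a number $\lambda_k>0$, a $k$-dimensional space $V_k$ of test functions, and test functions $A_k$ and $B_k$. With the notation
$$m_k=m(h_k),\qquad I_k=[m_k-r_k,m_k+r_k],\qquad N_k=N_{h_k,\lambda_k},$$
$$|e|_k=\max\left\{\sup_{I_k}|De|,\ S_k(e)/\omega_k\right\},$$
it must satisfy the following conditions.

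(a) $\|h_k\|\le\omega_k$.

(b) $|e|_k\le N_k(e)/(100\theta_k)$ for all $e\in V_k$.

(c) $1\le DA_k\le3$ on $I_k$, $S_k(A_k)\le\omega_k$, and $N_k(A_k)\le\min\{1,\ 2\inf_{e\in V_k}N_k(A_k+e)\}$.

(d) $B_k$ satisfies (6) with $m=m_k$, and $N_k(B_k)\le\theta_k$.

Informally, $V_k$ contains the perturbations the loss is already known to detect, $A_k$ shifts the mode, and $B_k$ changes the curvature there.

A configuration of order $0$ exists. Take $h_0=0$, $V_0=\{0\}$, $A_0(w)=2q\sin(w/q)$, $B_0$ from the last claim of Lemma 2, and $\lambda_0$ large enough for the last claim of Lemma 1(i).

There is no configuration of order $d+1$. Otherwise, Lemma 1(iii) and (b) would give $e\ne0$ in $V_{d+1}$ with
$$100\theta_{d+1}|e|_{d+1}\le N_{d+1}(e)\le2|e|_\infty\le2\omega_{d+1}|e|_{d+1},$$
contradicting $\omega_{d+1}\le\theta_{d+1}$.

It therefore suffices to show that a configuration of order $k\le d$ yields either the conclusion of the theorem or a configuration of order $k+1$. Write $\theta=\theta_k$ and, for $\lambda\le\lambda_k$,
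$$\nu_\lambda(e)=\inf_{e_0\in V_k}N_{h_k,\lambda}(e+e_0).$$
By Lemma 1(i), $\nu_\lambda(e)$ is continuous in $\lambda$, and (b) holds with $N_{h_k,\lambda}$ in place of $N_k$. In particular, the infimum is attained.

*First, we describe how to move the mode.* Suppose that $|\hat A-A_k|_k\le0.03$ and $m\in I_k$. Set $t=-D(1+h_k)(m)/D\hat A(m)$. By (4), (a) and (c),
$$|t|\le2r_k,\qquad\|h_k+t\hat A\|\le\omega_{k+1},\qquad m(h_k+t\hat A)=m.\tag{7}$$

*Second, we choose $\lambda$.* We seek $\lambda\le\lambda_k$, functions $\hat A\in A_k+V_k$ and $\hat B\in B_k+V_k$, and a labelling $\{Z,Z^\circ\}=\{\hat A,\hat B\}$ such that, with $N=N_{h_k,\lambda}$,
$$|\hat A-A_k|_k\le0.03,\qquad|\hat B-B_k|_k\le0.03,\qquad N(\hat A)\le1,\tag{8}$$
$$\nu_\lambda(Z)\ge\theta,\qquad N(Z)\le2\nu_\lambda(Z),\qquad N(Z^\circ)\le\theta.\tag{9}$$
If $\nu_{\lambda_k}(A_k)\ge\theta$, take $\lambda=\lambda_k$, $Z=\hat A=A_k$ and $Z^\circ=\hat B=B_k$.

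Otherwise, (c) gives $N_k(A_k)\le2\theta$. Any $\hat A\in A_k+V_k$ with $N_{h_k,\lambda}(\hat A)\le\theta$ then has $N_k(\hat A-A_k)\le3\theta$, so $|\hat A-A_k|_k\le0.03$ by (b). The same holds with $B_k$ in place of $A_k$. There are now two possibilities.

- Suppose that $\nu_\lambda(A_k)<\theta$ for every $\lambda\le\lambda_k$. The sets $\{\hat A\in A_k+V_k:N_{h_k,\lambda}(\hat A)\le\theta\}$ are non-empty, compact and nested, so they have a common element $\hat A$. If $u$ minimizes $R_{1+h_k}$, letting $\lambda\to0$ gives $|R_{\hat A}(v)-R_{\hat A}(u)|\le\theta\Delta_{h_k}(v)$ for all $v\in U$. Hence $u$ also minimizes $R_{1+h_k+t\hat A}$ for $|t|\le1$. Applying (7) with $m=m_k+r_k$ proves the theorem, because $r_k\ge r_d\ge b_s(d)$.

- Otherwise, continuity gives $\lambda\le\lambda_k$ with $\max\{\nu_\lambda(A_k),\nu_\lambda(B_k)\}=\theta$. Let $\hat A$ and $\hat B$ attain the two infima, and let $Z$ be one of them with $N(Z)=\theta$. Then (8) and (9) hold.

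*Third, we enlarge the space.* Let $V_{k+1}=V_k+\mathrm{span}(Z)$, which has dimension $k+1$ by (9). Define $|e|_*$ as $|e|_k$, but with $S_{k+1}$ in place of $S_k$. Then $|e|_*\le|e|_k$, and both $|Z|_*$ and $|Z^\circ|_*$ are at most $4$.

For $e=e_0+\alpha Z$ with $e_0\in V_k$, we have $|\alpha|\nu_\lambda(Z)\le N(e)$, and so $N(e_0)\le3N(e)$ by (9). Consequently,
$$|\alpha|\le N(e)/\theta,\qquad|e_0|_k\le0.03N(e)/\theta,\qquad|e|_*\le5N(e)/\theta.\tag{10}$$

*Fourth, we find a new function that shifts the mode.* Let $A^*$ minimize $N$ over $Z^\circ+V_{k+1}$. Then $N(A^*)\le\theta$ and $N(A^*-Z^\circ)\le2\theta$. By (8) and (10), $|A^*|_*\le14$ and
$$|A^*-\alpha_1A_k-\alpha_2B_k|_k\le0.15$$
for some $\alpha_1$ and $\alpha_2$, one of which equals $1$.

Now $DA_k\ge1$ on $I_k$, while $DB_k\ge1$ on the rightmost quarter of $I_k$ and $DB_k\le-1$ on the leftmost quarter. On one of these quarters, say $J$, the terms $\alpha_1DA_k$ and $\alpha_2DB_k$ do not have opposite signs. Therefore $|DA^*|\ge1/2$ on $J$.

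Apply Lemma 2 with index $k+1$ to $h_k$, $\lambda$ and $J$, obtaining $m_{k+1}$, $I_{k+1}\subset J$ and $B_{k+1}$. Put $A_{k+1}=2A^*/DA^*(m_{k+1})$. Then $S_{k+1}(A_{k+1})\le56\omega_k\le\omega_{k+1}$. By (4), $|DA_{k+1}-2|\le4\omega_{k+1}\le1$ on $I_{k+1}$. Moreover,
$$N(A_{k+1})=\inf_{e\in V_{k+1}}N(A_{k+1}+e)\le4\theta.\tag{11}$$

*Finally, we move the mode to $m_{k+1}$.* Let $h_{k+1}=h_k+t\hat A$ as in (7), and let $\lambda_{k+1}=\lambda$. Condition (a) holds by (7). Since $N(t\hat A)\le2r_k\le1/16$, Lemma 1(ii) gives $\frac45N\le N_{k+1}\le\frac43N$. Condition (b) now follows from (10) and $|e|_{k+1}\le|e|_*$. The remaining part of (c) follows from (11), and (d) follows from $N_{k+1}(B_{k+1})\le8q/3\le\theta_{k+1}$. This is a configuration of order $k+1$. ■

### A.2 Proof of Theorem 2

Lemma 3 merges a sequence of convex problems into one, using the familiar device of replacing lexicographic priorities by rapidly decreasing weights. Lemma 4 analyses one round of the sequence, and we then count the rounds. Constants may depend on $p$, $M$ and $s$, and $\eta$ is taken to be small. The sample space is restricted to $|x|\le M$.

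**Lemma 3** *For $j=1,\dots,J$, let $U_j$ be a compact convex subset of a bounded open convex set $O_j$. Let $\ell_j(u_1,\dots,u_j;z)$ be smooth on $O_1\times\dots\times O_j$, with derivatives of orders $0$ to $2$ bounded uniformly in $(u,z)$, and uniformly strongly convex in $u_j$. For every $\tau>0$, there is a smooth, strictly convex loss $L\ge0$ on $\prod_jO_j$ with the following property. For every distribution $P'$, if $\hat u$ minimizes $\mathrm E_{P'}L$ over $\prod_jU_j$, then each $\hat u_j$ is within $\tau$ of the minimizer over $U_j$ of $\mathrm E_{P'}\ell_j(\hat u_1,\dots,\hat u_{j-1},\cdot\,;z)$.*

**Proof.** Take $L=C+\sum_j\vartheta^j\ell_j$ with $\vartheta>0$ small. Multiply block $(i,j)$ of its Hessian by $\vartheta^{-(i+j)/2}$. The diagonal blocks become $\nabla^2_{u_j}\ell_j+O(\vartheta)$ and the others become $O(\vartheta^{1/2})$, so the Hessian is positive definite.

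With the other blocks fixed, $\hat u_j$ minimizes $\mathrm E_{P'}\ell_j$ plus a function whose gradient is $O(\vartheta)$. By strong convexity, it is within $O(\vartheta)$ of the minimizer of $\mathrm E_{P'}\ell_j$, uniformly in $P'$. ■

A *moment block* for a smooth bounded function $\mu$ has $\ell_j=|u_j-\mu(u_1,\dots,u_{j-1};z)|^2$, with $U_j$ containing the range of $\mu$. It returns $\mathrm E_{P'}\mu$ to within $\tau$. We always take $\tau\le\eta$.

**Kernels.** We use the normal kernel with a fine bandwidth $\bar\delta$, and a flat-top kernel $K$ (Politis and Romano, 1999) with bandwidths $\delta\le1$. The Fourier transform of $K$ is smooth and even, equals $1$ on $[-1,1]$, and vanishes outside $[-2,2]$. Write $K_\delta=\delta^{-1}K(\cdot/\delta)$ and
$$\bar\kappa(b;z)=\bar\delta^{-1}g((y-x'b)/\bar\delta),\qquad\kappa_\delta(b;z)=K_\delta(y-x'b).$$

Let $T_\delta F=F-K_\delta*F$. Because $K_\delta*K_{2\delta}=K_{2\delta}$, we have $T_\delta=T_\delta T_{2\delta}^j$ for every $j$. Also $|T_{2\delta}F|_\infty\le C\delta|F'|_\infty$. Hence $|T_\delta F|_\infty\le C(C\delta)^j|F^{(j)}|_\infty$.

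Apply this to $F=f^{(3)}(\cdot|x)$, with $j=s-3$ if $s<\infty$ and $j=\lfloor c/\delta\rfloor$ if $s=\infty$. It follows that, for $P\in\mathcal P_s$, the function $\nabla^2(\mathrm E_P\kappa_\delta-Q_0)$ has Lipschitz constant at most $Ca(\delta)$, where
$$a(\delta)=\delta^{s-3}\quad(s<\infty),\qquad a(\delta)=e^{-c/\delta}\quad(s=\infty).\tag{12}$$

By C1–C3, $\nabla Q_0(\beta_0)=0$ and $\nabla^2Q_0$ is Lipschitz. Moreover, there is a constant $0<\bar r\le1/2$ such that the eigenvalues of $-\nabla^2Q_0(b)$ lie in $[3/(2M),\bar C]$ whenever $|b-\beta_0|\le\bar r$.

Say that $P'$ is *$\eta$-close* to $P\in\mathcal P_s$ if, on $\{|b|\le M+1\}$,
$$|\nabla^j(\mathrm E_{P'}\bar\kappa-Q_0)|\le\eta\quad(j=0,1,2),\qquad|\nabla^2(\mathrm E_{P'}\kappa_\delta-\mathrm E_P\kappa_\delta)|\le\eta$$
for each $\delta$ used below. We construct estimators whose output is within $C\eta$ of $\beta_0$ under every such $P'$. If $\bar\delta=c\eta$, then $P$ is $\eta$-close to itself, so the theorem follows on rescaling $\eta$.

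**The starting value.** Fix a small constant $r_0>0$. Choose a finite grid $\{b_j\}$ in $\{|b|\le M\}$, fine enough that $\max_jQ_0(b_j)\ge Q_0(\beta_0)-r_0^2/(16M)$ for all $P\in\mathcal P_s$. Use moment blocks $u_j$ for $\bar\kappa(b_j;z)$, so that $|u_j-Q_0(b_j)|\le2\eta$.

By C3, if $|b_j-\beta_0|>r_0/2$ and $\eta$ is small, then $u_j\le\max_iu_i-r_0^2/(16M)$. For a large constant $\Lambda$, the smooth function
$$t_0=\sum_jb_je^{\Lambda u_j}\Big/\sum_je^{\Lambda u_j}$$
is therefore within $r_0$ of $\beta_0$. This step uses $O(1)$ parameters.

**One round.** Let $t$ be a smooth function of the earlier blocks, and let $r\le r_0$. Add a moment block $H$ for the symmetric matrix $-\nabla^2\bar\kappa(t;z)$. Then add a block $v$, restricted to $|v|\le r$, with loss
$$\ell=-\nabla\bar\kappa(t;z)'v+\tfrac12v'\Pi(H)v-\left\{\kappa_\delta(t+v;z)-\kappa_\delta(t;z)-\nabla\kappa_\delta(t;z)'v-\tfrac12v'\nabla^2\kappa_\delta(t;z)v\right\}.\tag{13}$$
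Here $\delta=(C_0\max\{r,\eta\})^{1/4}$. The map $\Pi$ is smooth, its values have eigenvalues at least $1/(2M)$, and $\Pi(H)=H$ when the eigenvalues of $H$ lie in $[1/M,\bar C+1]$. It can be obtained by interpolating between $H$ and the identity matrix with a smooth cutoff. The combination in (13) of accurate low-order terms with the Taylor remainder of another objective resembles the surrogate likelihood of Jordan, Lee and Yang (2019).

For $|v|<2r$, the Hessian in $v$ of the term in braces has norm at most $Cr\delta^{-4}$. This is at most $1/(4M)$ if $C_0\ge1$ is large, so (13) is uniformly strongly convex in $v$. We take $r_0\le\min\{\bar r,1/C_0\}$. The round uses $p(p+3)/2$ parameters and outputs $t^+=t+v$.

**Lemma 4** *Let $P'$ be $\eta$-close to $P\in\mathcal P_s$, and put $\bar Q=\mathrm E_{P'}\bar\kappa$. If $|t-\beta_0|\le\bar r$ and $|t-b^*|\le r$, then*
$$|t^+-b^*|\le C\left\{\tau+|\nabla\bar Q(b^*)|+r\eta+r^2a(\delta)\right\},$$
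*where $C$ does not depend on $r_0$.*

**Proof.** The matrix $H$ is within $2\eta$ of $-\nabla^2Q_0(t)$, so $\Pi(H)=H$. Put $v^*=b^*-t$ and $\Phi=\bar Q-\mathrm E_{P'}\kappa_\delta$. The gradient of $\mathrm E_{P'}\ell$ at $v^*$ equals
$$-\nabla\bar Q(b^*)+\{H+\nabla^2\bar Q(t)\}v^*+\{\nabla\Phi(b^*)-\nabla\Phi(t)-\nabla^2\Phi(t)v^*\}.$$
The second term has norm at most $\tau$. By closeness and (12), the third has norm at most $r\{4\eta+Cra(\delta)\}$. Since $v^*$ is feasible, strong convexity places the constrained minimizer within $4M$ times the norm of this gradient from $v^*$. Lemma 3 adds an error of at most $\tau$. ■

**Parts (i) and (ii).** Starting from $t_0$ and $r_0$, apply Lemma 4 repeatedly with $b^*=\beta_0$. For a constant $C_1\ge1$, the errors are bounded by
$$r_{k+1}=C_1\max\left\{\eta,\ r_k^2\,a\big((C_0r_k)^{1/4}\big)\right\},$$
and we stop when this equals $C_1\eta$. The sequence decreases if $r_0$ is small enough.

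For finite $s$, before stopping we have $r_{k+1}\le Cr_k^{(s+5)/4}$. Since $(s+5)/4\ge\sqrt s$, at most $2\log\log(1/\eta)/\log s+O(1)$ rounds are needed.

For $s=\infty$, before stopping we have $r_{k+1}\le\exp(-cr_k^{-1/4})$. For small $r_0$, this implies $r_{k+1}^{-1/5}\ge\exp(r_k^{-1/5})$, so at most $\log^*(1/\eta)+O(1)$ rounds are needed.

**Part (iii).** Let $p=1$ and $F=-Q_0'$. Take $3r_0\le\bar r$ and $r_1=r_0/6$, and let $t_0=t_1$ be a starting value with error at most $r_1$.

Given $|t_k-\beta_0|\le r_k$, put $b_k=t_k+2r_k$ and add one moment block $u_k$ for $-\bar\kappa'(b_k;z)$. Then $b_k-\beta_0\in[r_k,3r_k]$ and $|u_k-F(b_k)|\le2\eta$. If $r_k\le r_{k-1}/6$ and $r_{k-1}\ge16M\eta$, it follows that
$$r_{k-1}/2\le b_{k-1}-b_k\le3r_{k-1},\qquad u_{k-1}-u_k\ge r_{k-1}/(4M).$$
Define
$$t_{k+1}=b_k-u_k\frac{b_{k-1}-b_k}{u_{k-1}-u_k}.$$
To make this globally smooth, replace the reciprocal of $u_{k-1}-u_k$ by a smooth function that agrees with it on $[r_{k-1}/(4M),\infty)$.

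The point $t_{k+1}$ is the zero of the line through $(b_{k-1},u_{k-1})$ and $(b_k,u_k)$, whose slope is at least $1/(12M)$. Since $F(\beta_0)=0$ and $F'$ is Lipschitz, the interpolation error formula bounds the absolute value of this line at $\beta_0$ by $Cr_kr_{k-1}+14\eta$. Hence
$$|t_{k+1}-\beta_0|\le r_{k+1}:=C_2\max\{\eta,\ r_kr_{k-1}\},$$
where we take $C_2\ge16M$.

Choose $r_0\le1/(6C_2)$, and stop when $r_{k+1}=C_2\eta$. Until then, the two conditions on the radii persist, and the positive numbers $-\log(C_2r_k)$ satisfy the Fibonacci recursion. The number of blocks is therefore $\log\log(1/\eta)/\log\varphi+O(1)$. ■

### A.3 Proof of Theorem 3

We use $D$ and (4) from Section A.1, and all constants are absolute. Let $V_0$ consist of the functions $e(w)=G(w)e^{-w^2/2}$, where $G$ is a polynomial of degree at most $d+1$ and $\int eg=0$. Its dimension is $d+1$. For $e\in V_0$ and any interval $I\subset[-1,1]$ of radius $r$,
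$$\|e\|\le(Cd^3/r)^{d+2}\sup_I|De|.\tag{14}$$

To see this, note that $De=\tilde Ge^{-w^2/2}$ with $\tilde G=G'-2wG$. Lagrange interpolation at $d+3$ equally spaced points of $I$ bounds the coefficients of $\tilde G$ by $(Cd/r)^{d+2}\sup_I|De|$. The coefficients satisfy $\tilde G_{j+1}=(j+2)G_{j+2}-2G_j$. Solving downwards bounds those of $G$ at the cost of a factor $(Cd)^{d+2}$. Finally, Cauchy's estimate bounds $\|e\|$ by the supremum of $|e|$ on the strip $|\mathrm{Im}\,w|\le1$, which is at most $(Cd)^{d+2}\max_j|G_j|$.

Put $\xi=1/(20(d+1))$. For $k=0,\dots,d$, we construct $h_k\in V_0$ with $\|h_k\|\le k\xi$, and a subspace $V_k\subset V_0$ of dimension at least $d+1-k$, such that the first $k$ moments are constant on $(h_k+V_k)\cap\mathcal H$. We also construct $A_k\in V_k$ with $\|A_k\|=1$, and write $a_k=|DA_k(m(h_k))|$. Start with $h_0=0$ and $A_0$ proportional to $we^{-w^2/2}$.

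At stage $k$, let $I_k$ be the interval of radius $r_k=\xi a_k/8$ around $m(h_k)$. By (4), $|DA_k|\ge a_k/2$ on $I_k$, and every point of $I_k$ equals $m(h_k+tA_k)$ for some $|t|\le\xi$.

If $k<d$, the next moment function is the same throughout $(h_k+V_k)\cap\mathcal H$. Its expectation is affine in $h$, because $\int hg=0$. Let $V_{k+1}\subset V_k$ be the kernel of its linear part, and take any $A_{k+1}\in V_{k+1}$ of norm one. Choose $h_{k+1}=h_k+tA_k$ so that $m(h_{k+1})$ maximizes $|DA_{k+1}|$ over $I_k$. By (14),
$$a_{k+1}\ge\{a_k/(Cd^4)\}^{d+2}.$$

Iterating gives $\log(1/r_d)\le C(d+2)^{d+1}$. A final move along $A_d$ changes $m(h)$ by $r_d$ and leaves all $d$ moments unchanged. The bias is therefore at least $|\gamma|r_d/2$. ■

### A.4 Proof of Theorem 4

Use the construction of Section A.2 with $\bar\delta=\delta_n$, $\eta=n^{-\sigma/20}$ and $\tau=1/n$, followed by $\lceil20/\sigma\rceil$ further rounds of the form (13). Let $P_n$ be the empirical distribution, so that $\mathrm E_{P_n}\bar\kappa=Q_n$.

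First, we show that $P_n$ is $\eta$-close to $P$ with probability tending to one. For large $n$, (1) gives $\delta_n\le n^{-1/7}$ and $n\delta_n^5\ge n^{\sigma/7}$. The smoothing bias of $Q_n$ and of its first two derivatives is $O(\delta_n)=o(\eta)$.

All bandwidths used lie in $[\delta_n,1]$. Each entry of a derivative of order at most two of $\bar\kappa$ or $\kappa_\delta$ is thus bounded by $C\delta_n^{-3}$, has variance at most $C\delta_n^{-5}$, and has Lipschitz constant at most $C\delta_n^{-4}\le Cn$. By Bernstein's exponential inequality, at a given $b$ its sample mean deviates from its expectation by more than $\eta/(4p)$ with probability at most
$$2\exp(-cn\delta_n^5\eta^2)\le2\exp(-cn^{3\sigma/70}).$$
A union bound over a grid of polynomial size and over the $O(\log\log n)$ bandwidths proves the claim.

Second, $\hat\beta_n$ is consistent by Theorem 1 of KSS, so $\nabla Q_n(\hat\beta_n)=0$ with probability tending to one. Closeness then gives $|\nabla Q_0(\hat\beta_n)|\le\eta$, and local strong concavity gives $|\hat\beta_n-\beta_0|\le C\eta$. The output before the further rounds is therefore within $C\eta$ of $\hat\beta_n$.

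Finally, apply Lemma 4 with $b^*=\hat\beta_n$. Each further round replaces an error bound $r\le C\eta$ by $C(n^{-1}+r\eta)$, which we use as the radius of the next round. After $\lceil20/\sigma\rceil$ rounds the bound is $O(1/n)$. These rounds add only $O(1)$ parameters. ■
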